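# A Short Proof of a Corrected Characterization of Adaptive-Liquidity Market Makers

Claude

*Autonomous unpublished manuscript*

An automated market maker has adaptive liquidity if the effect of a fixed purchase on prices dies out as trading volume grows. Li and Wortman Vaughan [2013] gave an axiomatic characterization of such market makers. Its central claim, for markets with well-defined prices and a bounded conjugate, is that liquidity adapts exactly when the positive boundary of the price space contains no line segment. We treat both directions with a single inequality, each in a few lines. Necessity is proved as stated. Sufficiency is false as stated, already for two outcomes. We prove it under a regularity condition that the original argument uses tacitly, and show that every compact convex price space violating this condition carries a market whose liquidity does not adapt. Our proof therefore covers every price space on which the claim holds for all admissible conjugates. We also prove the other clauses of the characterization, with two further changes of hypothesis: convexity is derived for closed cost functions that satisfy information incorporation for increments of mixed sign, and the clause on affine conjugates assumes regularity or a strictly positive offset.

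Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Prediction markets, adaptive liquidity, convex analysis

## 1. INTRODUCTION

Consider a market with two securities, one paying \$1 if a bridge opens on schedule and the other paying \$1 if it does not. An *automated market maker* quotes prices for both and revises them after each trade [Hanson 2003]. An order for ten shares should probably move these prices on the first day of trading. After a million shares have changed hands, the same order should barely register. A market maker that behaves in this way has *adaptive liquidity*.

Building on the axioms of Abernethy et al. [2013] and the markets of Othman et al. [2010] and Othman and Sandholm [2011], Li and Wortman Vaughan [2013], henceforth LV, studied market makers that only accept purchases. Their cost functions are specified by a convex *price space* $\mathbb Y$ and a convex *conjugate* $R$. Their main result, Theorem 3.12, translates six axioms into conditions on these objects. Most of the work lies in their Theorem 3.8. It asserts that, when prices exist and $R$ is bounded, liquidity adapts if and only if the undominated part of $\mathbb Y$ contains no line segment.

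LV prove this through three lemmas. They remove small balls from $\mathbb Y$, estimate the resulting gaps in the objective, argue that the gaps vary continuously with the direction of trade, and apply a pigeonhole argument over the securities. Our proof needs none of these steps.

- **One inequality serves for both directions.** At state $\mathbf q$, the quoted price maximizes $\mathbf y\cdot\mathbf q$ over $\mathbb Y$ up to a constant error. Dividing by $\|\mathbf q\|$ shows that liquidity adapts if each nonzero nonnegative linear objective has a unique maximizer. Dropping a nonnegative term shows that, if liquidity adapts, a single point dominates all maximizers of such an objective.
- **We determine the price spaces on which the claim is true.** The printed theorem cannot be proved verbatim, because its sufficiency direction can fail when nearly all trade is in some of the securities. We assume for this direction that $\mathbb Y$ is *regular* (Definition 2.2), and prove that no weaker assumption on $\mathbb Y$ would do. Smaller repairs to the other clauses are listed, with counterexamples, in Section 4.2.

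Later work has taken other directions. Abernethy et al. [2014] place buy-only markets in a general volume-parameterized framework. Nueve et al. [2026] select liquidity by online learning, and Cotton [2026] studies arbitrage-free market makers without convexity. We know of no later proof or correction of LV's theorem, so the original proof is our point of comparison.

Section 2 fixes the model and credits the tools we use. Section 3 proves the characterization; its core, Section 3.2, can be read directly after Section 2. Section 4 justifies the corrections and is not needed for the proof.

## 2. BACKGROUND AND RELATED WORK

There are $n$ outcomes, and security $i$ pays \$1 on outcome $i$ and nothing otherwise. Traders buy bundles $\mathbf r\in\mathbb R^n_+$, and the empty bundle is free. The *state* $\mathbf q\in\mathbb R^n_+$ is the sum of all bundles bought so far. We write $\succeq$ for the coordinatewise order, $\mathbb R^n_{++}$ for the vectors with all coordinates positive, $\mathbf e_i$ for the standard basis vectors, $\mathbf 1$ for their sum, and $\Delta_n$ for the probability simplex. Norms are Euclidean.

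### 2.1. Duality-Based Buy-Only Markets

A market with *cost function* $C$ charges $C(\mathbf q+\mathbf r)-C(\mathbf q)$ for the bundle $\mathbf r$ at state $\mathbf q$. A function is *closed* if its extension by $+\infty$ outside its domain is lower semicontinuous.

*Definition 2.1 (LV).* A *duality-based buy-only market* has a cost function $C:\mathbb R^n\to\mathbb R$ given by

$$C(\mathbf q)=\sup_{\mathbf y\in\mathbb Y}\ \mathbf y\cdot\mathbf q-R(\mathbf y),\tag{1}$$

where $\mathbb Y\subseteq\mathbb R^n$ is convex and $R:\mathbb Y\to\mathbb R$ is closed and convex.

If $R$ is bounded or affine, then $\mathbb Y$ is compact: it is closed because $R$ is closed, and bounded because $C$ is finite on $\mathbb R^n$. For bounded $R$ we put $M=\sup_{\mathbb Y}R-\inf_{\mathbb Y}R$.

### 2.2. The Geometry of the Price Space

Let $\mathbb Y$ be nonempty, compact, and convex. Its *positive boundary* $\partial^+\mathbb Y$ is the set of $\mathbf y\in\mathbb Y$ for which no other $\mathbf x\in\mathbb Y$ satisfies $\mathbf x\succeq\mathbf y$. Following LV, we call a set *strictly non-linear* if it contains no segment with distinct endpoints, and we write $\operatorname{extend}(\mathbb Y)=\mathbb Y-\mathbb R^n_+$. Let

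$$h(\mathbf u)=\max_{\mathbf y\in\mathbb Y}\mathbf y\cdot\mathbf u,\qquad F(\mathbf u)=\{\mathbf y\in\mathbb Y\mid\mathbf y\cdot\mathbf u=h(\mathbf u)\}.$$

The *face* $F(\mathbf u)$ is nonempty and convex. If $\mathbf u\in\mathbb R^n_{++}$, then $F(\mathbf u)\subseteq\partial^+\mathbb Y$, since moving to a different dominating point increases $\mathbf y\cdot\mathbf u$. This inclusion can fail when $\mathbf u$ has a zero coordinate.

*Definition 2.2.* $\mathbb Y$ is *regular* if $F(\mathbf u)\subseteq\partial^+\mathbb Y$ for every $\mathbf u\in\mathbb R^n_+\setminus\{\mathbf 0\}$.

A unique maximizer of a nonnegative linear objective is undominated. Hence all strictly convex bodies are regular, including $\ell_\alpha$-balls with $1<\alpha<\infty$.

### 2.3. Tools and Their Sources

We use three textbook facts from Rockafellar [1997].

- **Separation** (Theorem 11.3, Corollary 11.4.2). If $A,B\subseteq\mathbb R^n$ are disjoint, nonempty, and convex, some $\mathbf u\ne\mathbf 0$ satisfies $\sup_{\mathbf a\in A}\mathbf a\cdot\mathbf u\le\inf_{\mathbf b\in B}\mathbf b\cdot\mathbf u$. The inequality can be made strict if $A$ is closed and $B$ is a point.
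- **Biconjugation** (Theorem 12.2). If $f$ is closed, proper, and convex, then so is $f^*(\mathbf y)=\sup_{\mathbf q}\mathbf y\cdot\mathbf q-f(\mathbf q)$, and $f^{**}=f$.
- **Differentiability** (Theorems 23.4, 23.5, 25.1). In Definition 2.1 the supremum is attained. The function $C$ is differentiable at $\mathbf q$ exactly when the maximizer is unique, and the maximizer is then $\nabla C(\mathbf q)$.

No result of LV is assumed, but several ideas are borrowed. Section 3.1 condenses arguments of LV and Abernethy et al. [2013]. Inequality (2) below is the usual bound on regularization error, which LV also use. The subsequence argument in Lemma 3.6 is standard for vanishing regularization [e.g., Attouch 1996]. Probing a face with states $k\mathbf u+\mathbf r$ comes from LV's Lemma 3.11. Our simplification there is to let $k\to\infty$ before choosing $\mathbf r$, which replaces their estimates with a statement about domination.

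In the language of multicriteria optimization, regularity says that every weakly efficient point is efficient [Ehrgott 2005]. Zălinescu [2013] discusses the related link between segments in efficient sets and differentiability of support functions.

## 3. PROOF OF THE CHARACTERIZATION

We translate the axioms one at a time and then collect the results.

### 3.1. The First Five Axioms

**Cost Functions and Convexity:**

PROPERTY 1 (PATH INDEPENDENCE). *After any history, buying $\mathbf r'$ and then $\mathbf r''$ costs as much as buying $\mathbf r'+\mathbf r''$ at once.*

PROPERTY 2 (INFORMATION INCORPORATION). *Whenever $\mathbf q$ and $\mathbf q+2\mathbf r$ lie in $\mathbb R^n_+$, we have $C(\mathbf q+2\mathbf r)-C(\mathbf q+\mathbf r)\ge C(\mathbf q+\mathbf r)-C(\mathbf q)$.*

Here $\mathbf r$ may have coordinates of either sign, as in Abernethy et al. [2013]. LV impose the inequality only for $\mathbf r\succeq\mathbf 0$, which does not give convexity (Section 4.2).

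PROPOSITION 3.1. *A buy-only market satisfying Path Independence has a cost function $C:\mathbb R^n_+\to\mathbb R$. If $C$ is closed and satisfies Property 2, then it is convex and has the form (1) on $\mathbb R^n_+$, with $\mathbb Y$ convex and $R$ closed and convex.*

PROOF. Let $C(\mathbf q)$ be the cost of buying $\mathbf q$ as the first trade. Merging the last two purchases of a history preserves the total paid. By induction, this total is $C$ of the final state, so each trade costs the corresponding difference of $C$.

Property 2 is midpoint convexity. Iterating it gives the convexity inequality for dyadic weights, and lower semicontinuity extends it to all weights. Extend $C$ by $+\infty$ and apply biconjugation, taking $R=C^*$ and $\mathbb Y=\operatorname{dom}C^*$. □

**Instantaneous Prices:**

PROPERTY 3 (EXISTENCE OF INSTANTANEOUS PRICES). *The price vector $\mathbf p(\mathbf q)=\nabla C(\mathbf q)$ exists at every $\mathbf q\in\mathbb R^n_+$.*

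PROPOSITION 3.2. *A duality-based buy-only market satisfies Property 3 in each of these cases:*

1. *$R$ is strictly convex.*
2. *$R(\mathbf y)=c-\mathbf y\cdot\mathbf q_0$ with $\mathbf q_0\in\mathbb R^n_+\setminus\{\mathbf 0\}$, the set $\partial^+\mathbb Y$ is strictly non-linear, and either $\mathbb Y$ is regular or $\mathbf q_0\in\mathbb R^n_{++}$.*

PROOF. We need the maximizer in (1) to be unique. In the first case the objective is strictly concave. In the second, the maximizers form the face $F(\mathbf q+\mathbf q_0)$. This is a convex subset of $\partial^+\mathbb Y$, hence a point. □

**Bounded Loss:**

PROPERTY 4 (BOUNDED LOSS). *The loss $\max_i q_i-C(\mathbf q)+C(\mathbf 0)$ is bounded above on $\mathbb R^n_+$.*

PROPOSITION 3.3. *For a duality-based buy-only market with bounded $R$, Bounded Loss is equivalent to $\Delta_n\subseteq\operatorname{extend}(\mathbb Y)$. The loss is then at most $M$.*

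PROOF. Since $C(\mathbf 0)=-\inf R$, we have $h(\mathbf q)-M\le C(\mathbf q)-C(\mathbf 0)\le h(\mathbf q)$. The loss therefore lies between $g(\mathbf q)$ and $g(\mathbf q)+M$, where $g(\mathbf q)=\max_i q_i-h(\mathbf q)$. As $g$ is positively homogeneous, Bounded Loss is equivalent to $g\le0$ on $\mathbb R^n_+$, and the loss is then at most $M$.

If $\Delta_n\subseteq\operatorname{extend}(\mathbb Y)$, each $\mathbf e_i$ is dominated by a point of $\mathbb Y$, so $g\le0$. Otherwise, strictly separate some $\mathbf z\in\Delta_n$ from the closed convex set $\operatorname{extend}(\mathbb Y)$ by a vector $\mathbf u$. Since $\mathbf x\cdot\mathbf u$ is bounded above on that set, $\mathbf u\succeq\mathbf 0$. Then $\max_i u_i\ge\mathbf z\cdot\mathbf u>h(\mathbf u)$, so $g(\mathbf u)>0$. □

**No Arbitrage:**

PROPERTY 5 (NO ARBITRAGE). *For all $\mathbf q,\mathbf r\in\mathbb R^n_+$, we have $C(\mathbf q+\mathbf r)-C(\mathbf q)\ge\min_i r_i$.*

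Let $D=\{\mathbf x\in\mathbb R^n_+\mid\sum_i x_i\ge1\}$.

PROPOSITION 3.4. *For a duality-based buy-only market satisfying Property 3, No Arbitrage holds exactly when $\mathbf p(\mathbf q)\in D$ for all $\mathbf q\in\mathbb R^n_+$. In that case, replacing $\mathbb Y$ by $\mathbb Y\cap D$ changes no cost or price on $\mathbb R^n_+$.*

PROOF. Apply No Arbitrage to $t\mathbf e_i$ and to $t\mathbf 1$, divide by $t$, and let $t\downarrow0$. This gives $\mathbf p(\mathbf q)\in D$. Conversely, if $\mathbf p(\mathbf q)\in D$, convexity gives $C(\mathbf q+\mathbf r)-C(\mathbf q)\ge\mathbf p(\mathbf q)\cdot\mathbf r\ge\min_i r_i$. The last claim holds because $\mathbb Y\cap D$ retains the unique maximizer at every state. □

### 3.2. Liquidity Adaptation

PROPERTY 6 (LIQUIDITY ADAPTATION). *For each $\mathbf r\in\mathbb R^n_+$, we have $\|\mathbf p(\mathbf q+\mathbf r)-\mathbf p(\mathbf q)\|\to0$ as $\|\mathbf q\|\to\infty$ in $\mathbb R^n_+$.*

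As in LV, the convergence is uniform over all directions of $\mathbf q$.

THEOREM 3.5. *Suppose a duality-based buy-only market has bounded $R$ and satisfies Existence of Instantaneous Prices. If it satisfies Liquidity Adaptation, then $\partial^+\mathbb Y$ is strictly non-linear. The converse holds when $\mathbb Y$ is regular.*

Fix such a market. Because $\mathbf p(\mathbf q)$ is the maximizer in (1),

$$(\mathbf y-\mathbf p(\mathbf q))\cdot\mathbf q\ \le\ R(\mathbf y)-R(\mathbf p(\mathbf q))\ \le\ M\qquad\text{for all }\mathbf y\in\mathbb Y,\ \mathbf q\in\mathbb R^n_+.\tag{2}$$

We use nothing else about $R$.

LEMMA 3.6. *If $F(\mathbf u)$ is a single point for every $\mathbf u\in\mathbb R^n_+\setminus\{\mathbf 0\}$, then Liquidity Adaptation holds.*

PROOF. Otherwise there are a bundle $\mathbf r$, an $\epsilon>0$, and states with $\|\mathbf q_k\|\to\infty$ and $\|\mathbf p(\mathbf q_k+\mathbf r)-\mathbf p(\mathbf q_k)\|\ge\epsilon$. By compactness, pass to a subsequence along which

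$$\mathbf q_k/\|\mathbf q_k\|\to\mathbf u,\qquad\mathbf p(\mathbf q_k)\to\mathbf a,\qquad\mathbf p(\mathbf q_k+\mathbf r)\to\mathbf b.$$

Apply (2) at $\mathbf q_k$ and at $\mathbf q_k+\mathbf r$, and divide by $\|\mathbf q_k\|$. In the limit, $(\mathbf y-\mathbf a)\cdot\mathbf u\le0$ and $(\mathbf y-\mathbf b)\cdot\mathbf u\le0$ for all $\mathbf y\in\mathbb Y$. Thus $\mathbf a,\mathbf b\in F(\mathbf u)$, although $\|\mathbf a-\mathbf b\|\ge\epsilon$. □

LEMMA 3.7. *Suppose Liquidity Adaptation holds. Let $\mathbf u\in\mathbb R^n_+\setminus\{\mathbf 0\}$, and let $\mathbf x$ be a limit point of the sequence $\mathbf p(k\mathbf u)$, $k=1,2,\dots$. Then $\mathbf x\succeq\mathbf a$ for every $\mathbf a\in F(\mathbf u)$.*

PROOF. Fix $\mathbf r\in\mathbb R^n_+$ and put $\mathbf y_k=\mathbf p(k\mathbf u+\mathbf r)$. Since $\mathbf a\in F(\mathbf u)$, we have $(\mathbf a-\mathbf y_k)\cdot\mathbf u\ge0$. So (2) gives

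$$(\mathbf a-\mathbf y_k)\cdot\mathbf r\ \le\ (\mathbf a-\mathbf y_k)\cdot(k\mathbf u+\mathbf r)\ \le\ M.$$

By Liquidity Adaptation, $\mathbf y_k\to\mathbf x$ along the subsequence defining $\mathbf x$. Hence $(\mathbf a-\mathbf x)\cdot\mathbf r\le M$ for every $\mathbf r\in\mathbb R^n_+$. Taking $\mathbf r=t\mathbf e_i$ and $t\to\infty$ gives $a_i\le x_i$. □

PROOF OF THEOREM 3.5. Assume Liquidity Adaptation, and let $[\mathbf a,\mathbf b]\subseteq\partial^+\mathbb Y$ have midpoint $\mathbf m$. The sets $\mathbb Y$ and $\mathbf m+\mathbb R^n_{++}$ are disjoint. So some $\mathbf u\ne\mathbf 0$ satisfies $h(\mathbf u)\le(\mathbf m+\mathbf w)\cdot\mathbf u$ for all $\mathbf w\in\mathbb R^n_{++}$. This forces $\mathbf u\succeq\mathbf 0$ and $\mathbf m\in F(\mathbf u)$, and therefore $\mathbf a,\mathbf b\in F(\mathbf u)$. By compactness and Lemma 3.7, one point $\mathbf x\in\mathbb Y$ dominates both. As both lie in $\partial^+\mathbb Y$, we get $\mathbf a=\mathbf x=\mathbf b$.

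Conversely, let $\mathbb Y$ be regular and $\partial^+\mathbb Y$ strictly non-linear. Each face in Lemma 3.6 is then a convex subset of $\partial^+\mathbb Y$, hence a point, and the lemma applies. □

Part of the converse survives without regularity. If $\partial^+\mathbb Y$ is strictly non-linear and $\delta>0$, the limit in Property 6 holds over the states with $\min_i q_i\ge\delta\|\mathbf q\|$. For such states, the direction $\mathbf u$ in the proof of Lemma 3.6 is strictly positive, so $F(\mathbf u)\subseteq\partial^+\mathbb Y$ automatically.

### 3.3. The Characterization Theorem

We can now state the corrected form of LV's Theorem 3.12.

THEOREM 3.8.

**(a)** *Every buy-only market satisfying Path Independence has a cost function. If that function is closed and satisfies Information Incorporation in the form of Property 2, it is convex and has the form (1) on $\mathbb R^n_+$, with $\mathbb Y$ convex and $R$ closed and convex.*

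**(b)** *A duality-based buy-only market has instantaneous prices if $R$ is strictly convex. It also has them if $R(\mathbf y)=c-\mathbf y\cdot\mathbf q_0$ with $\mathbf q_0\in\mathbb R^n_+\setminus\{\mathbf 0\}$ and $\partial^+\mathbb Y$ is strictly non-linear, provided that $\mathbb Y$ is regular or $\mathbf q_0\in\mathbb R^n_{++}$.*

**(c)** *Suppose a duality-based buy-only market has instantaneous prices and bounded $R$. If it satisfies Bounded Loss, No Arbitrage, and Liquidity Adaptation, then*

1. *all prices quoted on $\mathbb R^n_+$ lie in $D$, so that $\mathbb Y$ may be replaced by $\mathbb Y\cap D$;*
2. *$\Delta_n\subseteq\operatorname{extend}(\mathbb Y)$;*
3. *$\partial^+\mathbb Y$ is strictly non-linear.*

*When $\mathbb Y$ is regular, these three conditions also imply the three properties.*

PROOF. Parts (a) and (b) are Propositions 3.1 and 3.2. Part (c) combines Propositions 3.3 and 3.4 with Theorem 3.5. □

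The replacement in condition 1 preserves the market, so conditions 2 and 3 are also necessary for the smaller price space. This gives LV's three conditions in their literal form, with $\mathbb Y\subseteq D$.

## 4. WHY THE CORRECTIONS ARE NEEDED

### 4.1. Regularity of the Price Space

The proof of LV's Lemma 3.9 places the maximizer of $\mathbf y\cdot\mathbf q$ on $\partial^+\mathbb Y$ for every unit vector $\mathbf q\succeq\mathbf 0$. This assertion is exactly regularity, and the argument cited for it requires $\mathbf q\in\mathbb R^n_{++}$. The gap affects the statement as well as the proof.

*Example 4.1.* Let $\mathbb Y\subseteq\mathbb R^2$ be the triangle with vertices $\mathbf e_1,\mathbf e_2,\mathbf 1$, and let $R(\mathbf y)=\frac12\|\mathbf y-\mathbf e_1\|^2$. Then $R$ is bounded and strictly convex, $\Delta_2\subseteq\mathbb Y\subseteq D$, and $\partial^+\mathbb Y=\{\mathbf 1\}$. LV's Theorems 3.8 and 3.12 thus assert Liquidity Adaptation. But $\mathbf p(\mathbf q)$ is the Euclidean projection of $\mathbf e_1+\mathbf q$ onto $\mathbb Y$, so

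$$\mathbf p(t\mathbf e_1)=(1,0),\qquad\mathbf p(t\mathbf e_1+\mathbf e_2)=(1,1)\qquad\text{for all }t\ge0.$$

One share of the second security moves its price by a full dollar, however large $t$ is.

On the same triangle, $R(\mathbf y)=\frac12\|\mathbf y-\mathbf 1\|^2$ gives the constant price $\mathbf 1$, and Liquidity Adaptation holds. So no condition on $\mathbb Y$ alone can characterize this property among all markets.

The same failure occurs on every price space that is not regular.

PROPOSITION 4.2. *If a compact convex $\mathbb Y$ is not regular, then some bounded, strictly convex, quadratic $R$ on $\mathbb Y$ gives a market that has instantaneous prices and violates Liquidity Adaptation.*

PROOF. Choose $\mathbf u\in\mathbb R^n_+\setminus\{\mathbf 0\}$, $\mathbf a\in F(\mathbf u)$, and $\mathbf b\in\mathbb Y\setminus\{\mathbf a\}$ with $\mathbf b\succeq\mathbf a$. Then $\mathbf b\in F(\mathbf u)$. Let $R(\mathbf y)=\frac12\|\mathbf y-\mathbf a\|^2$, so that prices exist by Proposition 3.2. The point $\mathbf a$ maximizes both $\mathbf y\cdot\mathbf u$ and $-R(\mathbf y)$, so $\mathbf p(k\mathbf u)=\mathbf a$ for all $k\ge0$. Under Liquidity Adaptation, Lemma 3.7 would give $\mathbf a\succeq\mathbf b$, and hence $\mathbf a=\mathbf b$. □

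This settles LV's equivalence for each compact convex $\mathbb Y$. If $\mathbb Y$ is regular, or if $\partial^+\mathbb Y$ contains a segment, Theorem 3.5 proves the equivalence for every bounded conjugate that yields instantaneous prices. On every other $\mathbb Y$, Proposition 4.2 gives a counterexample.

### 4.2. The Other Clauses

*Convexity.* The cost function $C(\mathbf q)=q_1q_2$ has second difference $2r_1r_2$, which is nonnegative for $\mathbf r\succeq\mathbf 0$. It therefore satisfies LV's form of Information Incorporation. It is not convex, since $C(1,1)=1$ while $C(2,0)=C(0,2)=0$. A market determines its cost function on $\mathbb R^n_+$ up to a constant, so no convex function implements this market. Nor can closedness simply be dropped from part (a): a discontinuous additive function satisfies Property 2 and is not convex.

*Affine conjugates.* Our sign for $\mathbf q_0$ is the one used in LV's Section 2.2 and in the proof of their Proposition 3.4. That proposition assumes $\mathbf q_0\in\mathbb R^n_{++}$, whereas their Theorem 3.12 allows zero coordinates. To see that this needs an extra hypothesis, take

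$$\mathbb Y=\{(1,y_2,y_3)\in\mathbb R^3_+\mid y_2^2+y_3^2\le1\},\qquad R(\mathbf y)=-\mathbf y\cdot\mathbf e_1.$$

The positive boundary is a circular arc. Yet $C(\mathbf q)=1+q_1+\sqrt{q_2^2+q_3^2}$ on $\mathbb R^3_+$, which is not differentiable at $\mathbf 0$.

*Unquoted prices.* The condition $\mathbb Y\subseteq D$ must be read up to removal of points that are never quoted, as it is in LV's Proposition 3.7. For example, $\mathbb Y=[0,1]^2$ with $R(\mathbf y)=\frac12\|\mathbf y-\mathbf 1\|^2$ always quotes $\mathbf 1$ and satisfies all six properties, although $\mathbf 0\in\mathbb Y$.

## 5. CONCLUSION

When the conjugate is bounded and prices exist, the link between adaptive liquidity and the shape of the price space follows from inequality (2). It shows that adaptive liquidity rules out segments in the positive boundary, and that on regular price spaces the absence of such segments is enough.

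Without regularity, the answer can depend on the conjugate, and we have not characterized the pairs $(\mathbb Y,R)$ for which liquidity adapts. A second question is which of the nonconvex cost functions permitted by LV's original form of Information Incorporation make useful markets.
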